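\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{A Simpler Generalization Proof for Individually Fair Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bower, Eftekhari, Yurochkin and Sun that their optimal transport regularizer for individually fair ranking converges uniformly to its population value. The existing proof invokes a duality theorem, bounds the optimal Lagrange multipliers, and uses the diameter of the query space to control the resulting function class. We observe that, for each model, the functions in this class are totally ordered, so sorting them by their sample means covers all multipliers at once. This removes the multiplier bound and the geometric estimate. It also strengthens the theorem: the sampling error does not grow as the transport budget shrinks or the diameter increases.
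\end{abstract}

\section{Introduction}

Ranking models decide which applicants an employer sees and which products a customer finds. Individual fairness \citep{dwork} asks such a model to respond alike to inputs that are close in a task-specific fair metric. \citet{bower} turn this requirement into a training method, SenSTIR. Its regularizer measures how much an adversary can change the model's output by moving queries a short average distance in the fair metric. Their main theorem states that the value of the regularizer on the training queries is close to its population value, uniformly over models. A small training value is therefore a certificate of fairness.

A proof of this theorem faces two obstacles:
\begin{enumerate}
\item The regularizer is not a sample average, because all queries share one transport budget.
\item Putting a price $\lambda$ on the budget produces sample averages, but the right price depends on the model and on the data, and it ranges over an unbounded interval.
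\end{enumerate}
\citet{bower} overcome the first with a strong duality theorem. They overcome the second with a bound on the optimal price, which they identify as the main new ingredient of their proof.

In this paper, we show that the price need not be bounded. Raising it lowers the adversary's net gain at \emph{every} query, and two bounded functions that are ordered and have nearly equal sample means are close on the sample. We use this observation to (i) prove the theorem from three textbook probability inequalities and (ii) remove the ratio of diameter to budget from its conclusion.

\subsection{Related work}

The closest results are those of \citet{bower} and of \citet{sensei}, who obtain the same bound in supervised learning when the fair metric is known. The underlying method goes back to \citet{lee}: pass to the dual problem, confine the multiplier to an interval, and apply an entropy integral jointly over models and multipliers. Later work treats the multiplier in other ways. \citet{lemalick} bound it from below using nonsmooth analysis and compare robust risks at shifted radii. \citet{birrell} obtain bounds that do not depend on the radius, for Lipschitz losses on convex domains. They estimate how fast the dual functions converge as $\lambda\to\infty$ and place a grid on the remaining interval. We work with the same dual functions, but we neither truncate the multiplier nor place a grid on it.

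A second line of work concerns duality itself \citep{blanchet,gao}. The version used by \citet{bower} is proved by \citet{sensei} through infinite-dimensional Lagrangian duality and normal integrands. \citet{zhang} showed that concavity in the budget reduces such results to a one-dimensional Legendre transform. Our supporting-line step is their idea, cut down to the one inequality we need.

The probabilistic ideas are also classical. Partitioning an ordered family by its means is the device behind the Glivenko--Cantelli theorem and the treatment of monotone processes in \citet{vdvw}, and summing over successive nets is the chaining method of \citet{dudley}. Our contribution is to apply the first device to the multiplier. We are not aware of an earlier use of it for this purpose.

\section{Problem formulation}

We use the setting of \citet{bower}. A query $q\in\cQ$ is a finite list of items with feature vectors in $\cX$. The training queries $q_1,\dots,q_n$ are drawn independently from a distribution $Q$, and $\hat Q$ is their empirical distribution. A scoring model $h\in\cH$ assigns to $q$ a vector of scores $h(q)$ in a metric space $(\cY,d_\cY)$, and we set $d_h(q,q')\triangleq d_\cY(h(q),h(q'))$. We write $Pu$ for the integral of a function $u$ against a measure $P$.

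\paragraph{Fair distance between queries}
Let $d_\cX$ be the fair metric on items and $\hat d_\cX$ a learned metric that approximates it. Either may assign distance zero to distinct items. If $\mu_q$ is the uniform distribution on the feature vectors of $q$, then
\[
d_\cQ(q,q')\triangleq\min\{\Gamma d_\cX : \Gamma \text{ is a coupling of } \mu_q \text{ and } \mu_{q'}\},
\]
and $\hat d_\cQ$ is defined in the same way from $\hat d_\cX$. Both are nonnegative and vanish when $q=q'$.

\paragraph{Invariance regularizer}
A \emph{plan from $P$} is a probability distribution on $\cQ\times\cQ$ with first marginal $P$. For a budget $s\ge0$, let
\[
V_h(P,s)\triangleq\sup\{\Pi d_h : \Pi \text{ is a plan from } P,\ \Pi d_\cQ\le s\}.
\]
Given $\eps>0$, the population and empirical regularizers are
\[
R(h)\triangleq V_h(Q,\eps),\qquad
\hat R(h)\triangleq\sup\{\Pi d_h : \Pi \text{ is a plan from } \hat Q,\ \Pi\hat d_\cQ\le\eps\}.
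\]

\paragraph{Regularity}
The query space is a separable metric space, for instance under the Euclidean distance between feature arrays, and all the distances above are Borel. We take $d_h$ and $d_\cQ$ to be continuous, which is the hypothesis of the duality theorem used by \citet{bower}. A remark after the proof explains how to drop continuity.

\section{Theoretical Results}

Let $\cD\triangleq\{d_h:h\in\cH\}$, and let $N(\delta)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $\delta$, centered in $\cD$, that cover $\cD$. The entropy integral of $\cD$ is
\[
J(\cD)\triangleq\int_0^\infty\sqrt{\log N(\delta)}\,d\delta .
\]
The assumptions are those of \citet{bower}.

\medskip
\noindent\textbf{Assumption A1.} $d_\cX\le D_\cX$ on $\cX\times\cX$ and $d_\cY\le D_\cY$ on $\cY\times\cY$.

\smallskip
\noindent\textbf{Assumption A2.} $|\hat d_\cX-d_\cX|\le\eta_d$ on $\cX\times\cX$.

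\begin{theorem}\label{thm:main}
Suppose that A1 and A2 hold and $J(\cD)<\infty$. Let $\kappa\triangleq\mathbf{1}\{\eps<D_\cX\}$ and $t\in(0,1)$. With probability at least $1-t$,
\begin{equation}\label{eq:main}
\sup_{h\in\cH}|\hat R(h)-R(h)|\le
\frac{24\,(J(\cD)+\kappa D_\cY)}{\sqrt n}
+D_\cY\left(\frac{\log\frac2t}{2n}\right)^{\frac12}
+\frac{D_\cY\eta_d}{\eps+\eta_d}.
\end{equation}
\end{theorem}

Since $\kappa\le D_\cX/\eps$, the right side of \eqref{eq:main} is at most
\[
\frac{48\,(J(\cD)+\eps^{-1}D_\cX D_\cY)}{\sqrt n}
+D_\cY\left(\frac{\log\frac2t}{2n}\right)^{\frac12}
+\frac{D_\cY\eta_d}{\eps},
\]
which is the bound of \citet{bower}. Their bound also follows if its covering numbers allow centers outside $\cD$. Moving the centers into $\cD$ at most doubles the radius, and hence the entropy integral, and the passage from $24$ to $48$ absorbs this factor.

The gain is largest for small budgets, where the factor $D_\cX/\eps$ is replaced by $1$. The proof also shows that, with $1$ in place of $\kappa$, \eqref{eq:main} holds on a single event for all $\eps>0$ and all learned metrics satisfying A2. The certificate thus remains valid when the budget and the metric are chosen using the training queries. The complete proof is in Appendix~\ref{app:proof}.

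\section{Conclusion}

The generalization guarantee for SenSTIR follows from two order properties: the adversary's value is concave and nondecreasing in the budget, and its net gain at each query is nonincreasing in the price. The first reduces the regularizer to sample averages. The second makes those averages converge uniformly over all prices, at an additional cost of order $D_\cY/\sqrt n$. Neither is particular to ranking, and taking queries with one item gives the same improvement for the regularizer of \citet{sensei}.

\appendix
\section{Proofs of Theoretical Results}\label{app:proof}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. For a function $u$ on $\cQ$, write
\[
X(u)\triangleq\frac1n\sum_{i=1}^n\sigma_iu(q_i),\qquad \|u\|_n^2\triangleq\frac1n\sum_{i=1}^nu(q_i)^2 .
\]
We use three textbook inequalities. For the first two, see \citet[Chapter 26]{ssbd}. For the third, see \citet{mcdiarmid}.
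\begin{itemize}
\item \emph{Symmetrization.} If a class $\cF$ of measurable functions is bounded and separable in the uniform norm, then for either sign, $\Ex\sup_{u\in\cF}\pm(\hat Q-Q)u\le2\,\Ex\sup_{u\in\cF}X(u)$.
\item \emph{Finite maximum.} If $U$ is finite and $\|u\|_n\le\rho$ for all $u\in U$, then $\Ex_\sigma\max_{u\in U}X(u)\le\rho\sqrt{2\log|U|/n}$.
\item \emph{Bounded differences.} If changing one query changes $Z(q_1,\dots,q_n)$ by at most $b/n$, then $\mathbf{P}(Z>\Ex Z+a)\le\exp(-2na^2/b^2)$ for all $a>0$.
\end{itemize}

\begin{theorem}[Theorem~\ref{thm:main}]
Under A1 and A2, if $J(\cD)<\infty$, then \eqref{eq:main} holds with probability at least $1-t$.
\end{theorem}

\begin{proof}
We may assume $D_\cY>0$. Let $\Lambda\triangleq[0,\infty)$ if $\kappa=1$ and $\Lambda\triangleq\{0\}$ if $\kappa=0$. Define
\[
r_{h,\lambda}(q)\triangleq\sup_{q'\in\cQ}\{d_h(q,q')-\lambda d_\cQ(q,q')\},\qquad
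\cF\triangleq\{r_{h,\lambda}:h\in\cH,\ \lambda\in\Lambda\}.
\]
Directly from the definition, with $q'=q$ giving the lower bound,
\begin{equation}\label{eq:facts}
0\le r_{h,\lambda}\le D_\cY,\qquad
r_{h,\lambda}\text{ is nonincreasing in }\lambda,\qquad
\|r_{h,\lambda}-r_{g,\lambda}\|_\infty\le\|d_h-d_g\|_\infty .
\end{equation}

\medskip
\noindent\textbf{Step 1: the learned metric.}
By A2, the costs of any coupling under $d_\cX$ and $\hat d_\cX$ differ by at most $\eta_d$, so $|\hat d_\cQ-d_\cQ|\le\eta_d$. A plan from $\hat Q$ that costs at most $\eps$ under one query metric therefore costs at most $\eps+\eta_d$ under the other. Follow this plan with probability $\eps/(\eps+\eta_d)$, and otherwise leave the query in place. The new plan costs at most $\eps$ under the other metric, and its objective is smaller by at most $D_\cY\eta_d/(\eps+\eta_d)$. Hence
\begin{equation}\label{eq:metric}
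|\hat R(h)-V_h(\hat Q,\eps)|\le\frac{D_\cY\eta_d}{\eps+\eta_d}.
\end{equation}

\medskip
\noindent\textbf{Step 2: a supporting line.}
We claim that for every $h$ and all distributions $P,P'$ on $\cQ$,
\begin{equation}\label{eq:compare}
V_h(P',\eps)-V_h(P,\eps)\le\sup_{u\in\cF}(P'-P)u .
\end{equation}
The function $v(s)\triangleq V_h(P,s)$ is bounded and nondecreasing on $[0,\infty)$, and it is concave because plans can be mixed. So it has a supporting line at $\eps>0$: for some $\lambda\ge0$,
\[
v(s)-\lambda s\le v(\eps)-\lambda\eps\qquad\text{for all }s\ge0 .
\]
If $\eps\ge D_\cX$, every plan is within budget and we take $\lambda=0$. Thus $\lambda\in\Lambda$. Every plan $\Pi$ from $P$ satisfies $\Pi d_h\le v(\Pi d_\cQ)$, and therefore
\[
\Pi(d_h-\lambda d_\cQ)\le v(\eps)-\lambda\eps .
\]
Fix a dense sequence $z_1,z_2,\dots$ in $\cQ$. Apply the last inequality to the plan that sends $q$ to the first maximizer of $d_h(q,\cdot)-\lambda d_\cQ(q,\cdot)$ among $z_1,\dots,z_m$. As $m\to\infty$, continuity and bounded convergence give
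\[
V_h(P,\eps)\ge Pr_{h,\lambda}+\lambda\eps .
\]
On the other hand, integrating $d_h(q,q')\le r_{h,\lambda}(q)+\lambda d_\cQ(q,q')$ against plans from $P'$ of cost at most $\eps$ gives $V_h(P',\eps)\le P'r_{h,\lambda}+\lambda\eps$. Subtracting proves \eqref{eq:compare}.

\medskip
\noindent\textbf{Step 3: sorting by the sample mean.}
Fix the sample, and let $\delta_k\triangleq2^{-k}D_\cY$ for $k\ge0$. For a fixed $h$, any two functions $u,w$ in the family $\{r_{h,\lambda}:\lambda\in\Lambda\}$ are pointwise ordered by \eqref{eq:facts}. Consequently
\begin{equation}\label{eq:order}
\|u-w\|_n^2\le D_\cY\,\hat Q|u-w|=D_\cY\,|\hat Qu-\hat Qw| .
\end{equation}
Cut $[0,D_\cY]$ into $4^k$ equal intervals. For each interval that contains the sample mean of some member of the family, keep one such member. By \eqref{eq:order}, every member is within $\delta_k$ of a kept one in $\|\cdot\|_n$. If $\kappa=0$, the family has only one member.

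Do this for each center of a smallest $\delta_k$-cover of $\cD$, and let $\cF_k\subseteq\cF$ be the set of all kept functions. By the last part of \eqref{eq:facts},
\begin{equation}\label{eq:net}
|\cF_k|\le4^{\kappa k}N(\delta_k),\qquad
\min_{w\in\cF_k}\|u-w\|_n\le2\delta_k\quad\text{for all }u\in\cF .
\end{equation}

\medskip
\noindent\textbf{Step 4: summing over scales.}
With the sample still fixed, let $M_k\triangleq\Ex_\sigma\max_{u\in\cF_k}X(u)$. Since $N(D_\cY)=1$, the set $\cF_0$ is a singleton and $M_0=0$. For $k\ge1$, pair each member of $\cF_k$ with a member of $\cF_{k-1}$ at distance at most $2\delta_{k-1}=4\delta_k$. The finite maximum inequality, applied to the differences, gives
\[
M_k-M_{k-1}\le4\delta_k\sqrt{2\log|\cF_k|/n}.
\]
Also $\Ex_\sigma\sup_{\cF}X\le M_k+2\delta_k$, by \eqref{eq:net} and the inequality $|X(u)|\le\|u\|_n$. Summing over $k$ yields
\begin{equation}\label{eq:sum}
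\Ex_\sigma\sup_{u\in\cF}X(u)
\le\frac{4\sqrt2}{\sqrt n}\sum_{k\ge1}\delta_k\Big(\sqrt{\log N(\delta_k)}+\kappa\sqrt{k\log4}\Big)
\le\frac{8\sqrt2\,(J(\cD)+\kappa D_\cY)}{\sqrt n}.
\end{equation}
Here we used $\delta_k\sqrt{\log N(\delta_k)}\le2\int_{\delta_{k+1}}^{\delta_k}\sqrt{\log N(\delta)}\,d\delta$ and, by Jensen's inequality, $\sum_{k\ge1}2^{-k}\sqrt{k\log4}\le\sqrt{2\log4}<2$.

\medskip
To finish, let $Z_\pm\triangleq\sup_{u\in\cF}\pm(\hat Q-Q)u$. These are measurable: $\cD$ is totally bounded and $d_\cQ$ is bounded, so $\cF$ is separable in the uniform norm. By \eqref{eq:metric}, and by \eqref{eq:compare} applied to $Q$ and $\hat Q$ in both orders,
\begin{equation}\label{eq:final}
\sup_{h\in\cH}|\hat R(h)-R(h)|\le\max\{Z_+,Z_-\}+\frac{D_\cY\eta_d}{\eps+\eta_d}.
\end{equation}
Symmetrization and \eqref{eq:sum} give $\Ex Z_\pm\le24(J(\cD)+\kappa D_\cY)/\sqrt n$, since $16\sqrt2<24$. Changing one query changes $Z_\pm$ by at most $D_\cY/n$. So each of $Z_+$ and $Z_-$ exceeds its mean by more than $D_\cY\sqrt{\log(2/t)/(2n)}$ with probability at most $t/2$. A union bound proves \eqref{eq:main}.
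\end{proof}

\paragraph{Uniformity in the budget and the metric}
Steps 1 and 2 are deterministic, and Step 2 holds for every $\eps>0$ if we take $\Lambda=[0,\infty)$. With this choice, $Z_\pm$ depend on neither $\eps$ nor $\hat d_\cX$, and Steps 3 and 4 bound them with $1$ in place of $\kappa$. Inequality \eqref{eq:final} then gives the simultaneous statement made after Theorem~\ref{thm:main}.

\paragraph{Dropping continuity}
Continuity was used only to see that $r_{h,\lambda}$ is measurable and to choose near-maximizers in Step 2. Suppose instead that $\cQ$ is a Borel subset of a Polish space and that $d_h$ and $d_\cQ$ are Borel. For a bounded Borel function $f$ on $\cQ\times\cQ$, the function $\sup_{q'}f(\cdot,q')$ is universally measurable, and for each $\gamma>0$ there is a universally measurable map $T$ with $f(q,T(q))\ge\sup_{q'}f(q,q')-\gamma$ for all $q$ \citep[Propositions 7.47 and 7.50]{bertsekas}. In Step 2, take $f=d_h-\lambda d_\cQ$, use the plan that sends $q$ to $T(q)$, and let $\gamma\to0$. The rest of the proof is unchanged.

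\paragraph{Comparison with the earlier proof}
Both proofs end by controlling averages of the functions $r_{h,\lambda}$. \citet{bower} leave that part to a standard argument, and Steps 3 and 4 carry it out in full. Their proof, with this argument expanded along the lines of \citet{lee}, needs a dual formula for each of the two metrics, a bound on both optimal multipliers, a perturbation estimate for $r_{h,\lambda}$ under a change of metric, and a Lipschitz estimate in $\lambda$ to cover the class. Substituting the duality proof of \citet{zhang} shortens the first of these and leaves the other three. Here Step 1 disposes of the learned metric before any multiplier appears, and \eqref{eq:order} covers the whole half-line of multipliers, so none of the three is needed. The earlier term $\eps^{-1}D_\cX D_\cY$ is the product of the multiplier bound $D_\cY/\eps$ and the Lipschitz constant $D_\cX$, which is why it disappears along with them.

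\end{document}
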